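\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Conditionally Independent Sources over a Gaussian MAC:\\
Exact Distortion Regions When the Common Part\\ Is Finely Reconstructed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $K$ encoders observes a common source and a private source, and they
transmit over a Gaussian multiple access channel (MAC) with matched bandwidth.
If the private sources are independent given the common one, a cut-set bound
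charges each of them only its conditional rate-distortion function. A bound of
this form is known to be tight when the common part is recovered without loss.
We prove that it stays tight at positive distortion, for every $K$ and every
power vector, under two conditions. The optimal private test channels have
positive rates and depend on the common part as degraded Gaussian channels. The
distortion of the common part (squared error if it has a Gaussian component,
logarithmic loss if it is finite) is below an explicit threshold. For Gaussian
sources, separate source and channel coding cannot reach the least total power
allowed by the bound. When the private distortions are small, we find exactly
when joint coding can. Two further two-user Gaussian results need no threshold.
One is the whole distortion region when one encoder sees only the common part.
The other is the optimal symmetric distortion for nonnegative conditional
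correlation, at all powers outside an interval of length at most $3/2$.
\end{abstract}

\section{Introduction}

Cover, El Gamal and Salehi \cite{CES} initiated the study of correlated sources
over a MAC, and showed how a common part lets the encoders cooperate. For lossy
transmission, Lapidoth and Tinguely \cite{LT} treated bivariate Gaussian
sources, and Minero, Lim and Kim \cite{MLK} gave a general hybrid coding bound.
Yu, Li and Chen \cite{YLC} added a common layer to hybrid coding, derived outer
bounds, and evaluated both for Gaussian sources with a Gaussian common part.
They showed that their bounds meet for lossless transmission of sources that are
independent given the common part. They did not determine the optimal lossy
performance.

G\"uler, G\"und\"uz and Yener \cite{GGY} extended the exact result, for two
users and finite alphabets, to lossy private sources and a lossless common part.
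There separation is optimal: the receiver first recovers the common sequence,
and then uses it as side information for conditional rate-distortion codes.
Ramachandran, Pillai and Prabhakaran \cite{RPP} solved a Gaussian problem with a
lossy common source and private messages independent of it. The remaining case
has a lossy common part on which the private sources depend. Its difficulty is
that a conditional rate-distortion code now needs side information which the
receiver never obtains.

We show that over the Gaussian MAC this missing side information can cost
nothing. Theorem~\ref{thm:main} gives the exact distortion region for any number
of conditionally independent sources and any powers. It assumes that the private
test channels are smooth (Definition~\ref{def:smooth}) and that the common
distortion is below an explicit positive threshold. The sources need not be
Gaussian. The answer has the form of a separation theorem, but
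Theorem~\ref{thm:gauss} shows that for Gaussian sources separation cannot attain
it. The same theorem finds the sharp threshold under a total power constraint at
small private distortions. Theorems~\ref{thm:nested} and~\ref{thm:sym} return to
the two-user Gaussian problem of \cite{YLC}. They solve it when one encoder sees
only the common part, and, outside a bounded power interval, when the sources
are symmetric with nonnegative conditional correlation.

The coding architecture is that of \cite{MLK,YLC}. What is new is the choice of
signals. The encoders jointly transmit an analog function of the common part and
treat it as interference known to all of them. They precode against it, and its
strength is chosen so that each reconstruction can be generated from the
corresponding dirty-paper codeword. The dirty-paper identity behind this is due
to Costa \cite{Costa}; see \cite{KSS} for several users. Dirty-paper coding was
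combined with source coding for other channels in \cite{WNC,TDS}. The converse
of Theorem~\ref{thm:main} is a standard argument, as in \cite{YLC,GGY}.

Section II sets up the model and a hybrid coding lemma. Section III states the
general theorem, Section IV treats Gaussian sources, and Section V lists what
remains open. The longer proofs are in the appendices.

\section{Problem Formulation and Preliminaries}

Logarithms are natural, $K\ge2$, and $[K]=\{1,\dots,K\}$. For numbers $Q_k$ we
write $Q(\T)=\sum_{k\in\T}Q_k$. For random variables $V_k$ we write
$V_\T=(V_k)_{k\in\T}$.

The source emits i.i.d.\ copies of $S=(S_0,S_1,\dots,S_K)$, with values in
standard Borel spaces. The common part $S_0$ is real. Encoder $k$ maps
$(S_0^n,S_k^n)$ to $X_k^n\in\mathbb{R}^n$. The receiver observes $n$ uses of
\[
Y=X_1+\dots+X_K+Z,\qquad Z\sim\N(0,1),
\]
and estimates every $S_k^n$. Each distortion measure $d_k$ is bounded, or is
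squared error for a real source of finite variance, or is logarithmic loss for a
finite source. In the last case the reconstruction is a pmf $q$, and
$d_k(s,q)=-\log q(s)$.

\begin{defn}
The vector $D=(D_0,\dots,D_K)$ is \emph{achievable} with powers
$P=(P_1,\dots,P_K)$ if, for every $\epsilon>0$, some code of some length $n$ has
$\frac1n\E\|X_k^n\|^2\le P_k+\epsilon$ and
$\frac1n\sum_i\E d_k(S_{k,i},\hat S_{k,i})\le D_k+\epsilon$ for all $k$.
\end{defn}

\begin{defn}
The set $\mathcal{C}(P)$ consists of the nonnegative $(R_0,\dots,R_K)$ for which
there are $Q_k\in[0,P_k]$, $k\in[K]$, with
\begin{align}
e^{2R(\T)}&\le 1+Q(\T)\qquad\text{for all }\T\subseteq[K],\label{eq:priv}\\
e^{2R_0+2R([K])}&\le 1+Q([K])+\Bigl(\sum_{k=1}^K\sqrt{P_k-Q_k}\Bigr)^2.
\label{eq:tot}
\end{align}
Such a $Q$ is called a \emph{power split}. It is \emph{minimal} if
\eqref{eq:priv} is an equality for $\T=[K]$.
\end{defn}

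This is the capacity region of the Gaussian MAC with a common message
\cite{SW,BLW}, written for $K$ users.

\begin{defn}\label{def:smooth}
A test channel $p_{\hat S_k|S_0,S_k}$ is \emph{$\lambda$-smooth} if the induced
channel from $S_0$ to $\hat S_k$ is a stochastically degraded version of
$S_0\mapsto\sqrt\lambda\,S_0+\N(0,1)$.
\end{defn}

A $\lambda$-smooth channel is $\lambda'$-smooth for every $\lambda'\ge\lambda$.
All our schemes use the following form of hybrid coding \cite{MLK,YLC}.
Appendix~\ref{app:lem} proves it for $K$ users and general alphabets.

\begin{lem}\label{lem:hyb}
Draw $V_0,\dots,V_K$ according to $p_{V_0|S_0}\prod_kp_{V_k|S_0,S_k}$, with all
$I(V_k;S)$ finite. Let $X_k$ be a function of $(V_0,V_k,S_0,S_k)$ with
$\E X_k^2\le P_k$. Let $\hat S_k$ be a function of $(V_0,\dots,V_K,Y)$ with
$\E d_k(S_k,\hat S_k)\le D_k$. Suppose that, for some function $W$ of $S$,
\begin{enumerate}
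\item[(i)] $I(V_0;S_0)\le I(V_0;Y)$;
\item[(ii)] $W\to(V_0,Y)\to V_{[K]}$ is a Markov chain;
\item[(iii)] $I(V_\T;S|W)\le I(V_\T;Y,V_0,V_{[K]\setminus\T}|W)$ for all nonempty
$\T\subseteq[K]$.
\end{enumerate}
Then $D$ is achievable with powers $P$.
\end{lem}

\section{General Communication}

In this section $S_1,\dots,S_K$ are independent given $S_0$. For $k\in[K]$, the
conditional rate-distortion function \cite{Gray} is
\[
R_k=\lim_{\epsilon\downarrow0}\ \inf\{I(S_k;\hat S_k|S_0):
\E d_k(S_k,\hat S_k)\le D_k+\epsilon\}.
\]
Put $v=e^{2R([K])}$. The common part, with $D_0>0$, is of one of two kinds. Each
kind has a rate $R_0$ and a positive nonincreasing threshold function $\delta$.
\begin{itemize}
\item[(Q)] $S_0$ is the sum of an $\N(0,\sigma_0^2)$ variable, $\sigma_0>0$, and
an independent variable of finite variance, and $d_0$ is squared error. Then
\[
R_0=\Bigl[h(S_0)-\tfrac12\log(2\pi eD_0)\Bigr]^+,\qquad
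\delta(\Lambda)=\frac1{\sigma_0^{-2}+\Lambda}.
\]
\item[(L)] $S_0$ takes finitely many values, $H=H(S_0)>0$, and $d_0$ is
logarithmic loss. Then $R_0=[H-D_0]^+$ and, with an independent $N\sim\N(0,1)$,
\[
\delta(\Lambda)=\min\Bigl\{\frac H2,\
H\Bigl(S_0\Bigm|\sqrt{\tfrac{\Lambda}{1-e^{-H}}}\,S_0+N\Bigr)\Bigr\}.
\]
\end{itemize}

\begin{thm}\label{thm:main}
Let $S_1,\dots,S_K$ be independent given $S_0$, and let $S_0$ be of kind (Q) or
(L). Suppose that, for each $k\in[K]$, $0<R_k<\infty$ and $R_k$ is attained by a
$\lambda_k$-smooth test channel of distortion at most $D_k$. Write
$R=(R_0,\dots,R_K)$.
\begin{enumerate}
\item If $D$ is achievable with powers $P$, then $R\in\mathcal{C}(P)$.
\item If $R\in\mathcal{C}(P)$, then $R$ has a minimal power split. If
$D_0\le\delta(v\max_k\lambda_k/Q_k)$ for some minimal split $Q$, then $D$ is
achievable with powers $P$.
\end{enumerate}
In particular, if
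\begin{equation}
D_0\le\delta\Bigl(v\max_{k}\frac{\lambda_k}{e^{2R_k}-1}\Bigr),\label{eq:thr}
\end{equation}
then for every power vector $P$,
\[
D\text{ is achievable}\iff(R_0,R_1,\dots,R_K)\in\mathcal{C}(P).
\]
\end{thm}

The proof is in Appendix~\ref{app:main}. The scheme works as follows. Encoder
$k$ sends a private Gaussian signal $G_k$ of power $Q_k$. Together the encoders
also send $tvS_0+\psi(V_0)$, where $V_0$ is the common codeword. The codeword of
user $k$ contains $L_k=G_k+tQ_kS_0$, which is Costa's auxiliary variable for the
interference $tvS_0$. It is therefore decodable under the conditions that would
apply if the receiver knew $S_0$. It is also a Gaussian observation of $S_0$. For
large enough $t$, smoothness lets us attach the optimal reconstruction
$\hat S_k$ to $L_k$ without revealing anything more about $S_0$. Finally, the
power spent on the interference is not lost, because $(V_0,Y)$ is an optimal
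description of $S_0$. The threshold on $D_0$ ensures that the receiver wants all
of this information.

\subsection{Special Cases}

\begin{itemize}
\item \emph{Finite sources.} Let $S_0$ and $\hat S_k$ be finite, and let all
entries of the matrix $M=(p(\hat s_k|s_0))$ be positive. Then the test channel
is $\lambda$-smooth for some finite $\lambda$. Indeed, nearest-point detection of
$S_0$ at signal-to-noise ratio $\lambda$ has a transition matrix $\Pi_\lambda$
that tends to the identity, so $\Pi_\lambda^{-1}M$ is stochastic for large
$\lambda$. Thus Theorem~\ref{thm:main}, with kind (L), covers every
conditionally independent finite source with a positive pmf and alphabet sizes
$m_k\ge2$, at Hamming distortions $0\le D_k<(m_k-1)\min p(s_k|s_0)$. Here
$R_k=H(S_k|S_0)-H_b(D_k)-D_k\log(m_k-1)$, where $H_b$ is the binary entropy.

\item \emph{Quantized sensors.} Let $S_0\sim\N(0,1)$, and let $S_k$ be a
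nondegenerate finite quantization of $a_kS_0+\N(0,\sigma_k^2)$, to be recovered
at zero Hamming distortion. Then $\lambda_k=a_k^2/\sigma_k^2$ and
$R_k=H(S_k|S_0)$, although the receiver knows $S_0$ only to within $D_0$.

\item \emph{Gaussian sources.} Let $S_0\sim\N(0,1)$ and
\begin{equation}
S_k=a_kS_0+U_k,\qquad U_k\sim\N(0,\sigma_k^2),\label{eq:model}
\end{equation}
with $S_0,U_1,\dots,U_K$ independent and squared errors $0<D_0<1$,
$0<D_k<\sigma_k^2$. The optimal reconstruction has the law of
$a_kS_0+\N(0,\sigma_k^2-D_k)$, so
\begin{equation}
R_0=\tfrac12\log\frac1{D_0},\qquad R_k=\tfrac12\log\frac{\sigma_k^2}{D_k},\qquad
\lambda_k=\frac{a_k^2}{\sigma_k^2-D_k}.\label{eq:gpar}
\end{equation}
\end{itemize}

\section{Quadratic Gaussian Communication}

\subsection{The Sharp Threshold and the Failure of Separation}

Consider \eqref{eq:model} and \eqref{eq:gpar}, and put $\lambda=\sum_k\lambda_k$.
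By the Cauchy--Schwarz inequality, every $r\in\mathcal{C}(P)$ satisfies
\begin{equation}
1+P([K])\ge\Bigl(1-\frac1K\Bigr)e^{2r([K])}+\frac1Ke^{2r_0+2r([K])}.
\label{eq:sumpow}
\end{equation}
Theorem~\ref{thm:main} therefore shows that the total power must be at least
\[
P_{\rm cut}=v-1+\frac vK\Bigl(\frac1{D_0}-1\Bigr),\qquad
v=\prod_{k=1}^K\frac{\sigma_k^2}{D_k}.
\]
Under \eqref{eq:thr} this value is attained, by a minimal split with all
$P_k-Q_k$ equal.

Say that $D$ is \emph{achievable by separation} with powers $P$ if, for every
$\epsilon>0$, distortions $D_k+\epsilon$ are reached from messages
$W_0=f_0(S_0^n)$ and $W_k=f_k(S_0^n,S_k^n)$ whose rates lie in
$\mathcal{C}(P_1+\epsilon,\dots,P_K+\epsilon)$.

\begin{thm}\label{thm:gauss}
In the model \eqref{eq:model}, let all $a_k\ne0$, $0<D_0<1$ and
$0<D_k<\sigma_k^2$.
\begin{enumerate}
\item $D$ is not achievable by separation with total power $P_{\rm cut}$.
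\item Suppose that
\begin{equation}
\frac{\sum_{k\in\T}\lambda_k}{\lambda}
\prod_{k\in[K]\setminus\T}\frac{\sigma_k^2}{D_k}\ge2
\qquad\text{for all nonempty }\T\subsetneq[K].\label{eq:hires}
\end{equation}
Then $D$ is achievable with total power $P_{\rm cut}$ if and only if
$D_0\le1/(1+\lambda)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:gauss}.

\begin{rem}
Condition \eqref{eq:hires} holds whenever $D_1,\dots,D_K$ are small enough. For
identical users, $D_k\le\sigma_k^2/4$ suffices for every $K$. The inequality
$D_0\le1/(1+\lambda)$ says that $\diag(D)$ is dominated by the source covariance.
This is exactly the range in which a single encoder that sees all the sources
meets the Shannon lower bound.
\end{rem}

\subsection{One Encoder Observes Only the Common Part}

Let $K=2$, let $S_1$ be as in \eqref{eq:model} with $\sigma_1>0$, and let encoder
2 observe only $S_0$. This is the case $\rho_{02}=1$ of \cite{YLC}. It is also
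the model of Bross and Laufer \cite{BL} with an unlimited conference link. Let
$\Sigma$ be the covariance matrix of $(S_0,S_1)$.

\begin{thm}\label{thm:nested}
In this model, $(D_0,D_1)$ is achievable with powers $(P_1,P_2)$ if and only if
some matrix $0\prec E\preceq\Sigma$ satisfies $E_{00}\le D_0$, $E_{11}\le D_1$ and
\[
Q:=\frac{\sigma_1^2E_{00}}{\det E}-1\le P_1,\qquad
z:=\frac{\sigma_1^2}{\det E}\le1+P_1+P_2+2\sqrt{(P_1-Q)P_2}.
\]
\end{thm}

\begin{IEEEproof}
Given a code, let $E\preceq\Sigma$ be the time-averaged error covariance of the
conditional mean estimator. Gaussian entropy bounds give
$I(S_1^n;Y^n|S_0^n)\ge\frac n2\log(1+Q)$ and $I(S^n;Y^n)\ge\frac n2\log z$.
Compare these with \eqref{eq:c1} and \eqref{eq:c2} in Appendix~\ref{app:main},
where now $Q_2=0$. Compactness removes the $\epsilon$, which proves necessity.

For sufficiency, write $J=E^{-1}-\Sigma^{-1}\succeq0$ in the coordinates
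$(S_0,U_1)$ as $J=\diag(j,0)+gg^{\mathsf T}$, with $j\ge0$ and
$g=(g_0,g_1)^{\mathsf T}$. Then $Q=\sigma_1^2g_1^2$ and $z=(1+j)(1+Q)+g_0^2$. Put
$m=1/(1+j)$, and split $S_0=V_0'+N_0$ into independent Gaussians with
$\var N_0=m$. Take an independent $G_0\sim\N(0,z(1-m))$, set $V_0=(V_0',G_0)$, and
let $V_1,V_2$ be constant.

Encoder 1 sends $g_1U_1$. The two encoders also send $g_0N_0+G_0$ coherently,
which is possible because its power is $z-1-Q\le(\sqrt{P_1-Q}+\sqrt{P_2})^2$. Now
$\var Y=z$ and $\var(Y|V_0)=zm$, so $I(V_0;Y)=I(V_0;S_0)$. The precision matrix
of the source given $(V_0,Y)$ is $\Sigma^{-1}+J$. Lemma~\ref{lem:hyb} applies.
\end{IEEEproof}

\subsection{Symmetric Sources with No Constraint on the Common Part}

Let $K=2$ and $P_1=P_2=P>0$. Let $(S_0,S_1,S_2)$ be centered and jointly
Gaussian, with unit variances, $\E S_0S_1=\E S_0S_2=\rho_0$ and
$\E S_1S_2=\rho_{12}$. As in \cite{YLC}, only $S_1$ and $S_2$ are reconstructed.
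Let $D^*(P)$ be the least achievable value of $D_1=D_2$. We assume
$\rho_0^2\le\rho_{12}<1$, so the correlation $\rho$ of $S_1,S_2$ given $S_0$ lies
in $[0,1)$. Define
\[
\sigma^2=1-\rho_0^2,\quad \rho=\frac{\rho_{12}-\rho_0^2}{\sigma^2},\quad
p=\frac1{1+\rho},\quad b=1-\rho_{12},
\]
\[
F(u)=\frac{\sigma^2}{u+p}+\frac{\rho_0^2}{u+1/2},\qquad g(u)=-F'(u).
\]
The functions $(1+u)g(u)$ and $(u+p)^2g(u)/u$ decrease strictly to $0$, from
$g(0)\ge1\ge b$ and from $\infty$ respectively. Let $u_-$ and $u_+$ be the
respective points at which they equal $b$. Put
\[
P_-=\frac{u_-}2,\qquad P_+=\frac12\Bigl(\frac{(u_++p)^2}{u_+}-1\Bigr).
\]

\begin{thm}\label{thm:sym}
If $\rho_0^2\le\rho_{12}<1$, then for every $P>0$,
\begin{equation}
D^*(P)\ge\frac12\min_{0\le u\le2P}\Bigl\{F(u)+\frac{b(1+u)}{1+2P}\Bigr\}.
\label{eq:sym}
\end{equation}
Equality holds for $P\le P_-$, by uncoded transmission, and for $P\ge P_+$, by
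hybrid coding. Moreover, $P_+-P_-\le3/2$.
\end{thm}

The proof is in Appendix~\ref{app:sym}.

\begin{rem}
With $\varphi(c)=c/(1+cu)$ we have
$F(u)=\sigma^2\varphi(1+\rho)+\rho_0^2\varphi(2)$. For $\rho_0\ne0$ and $u>0$,
strict concavity makes this smaller than $\varphi(1+\rho_{12})$, which is the
value of $F(u)$ at $\rho_0=0$. So for fixed $\rho_{12}$ and $P\notin(P_-,P_+)$,
such a common part strictly lowers the optimal distortion. The gain vanishes to
leading order at high power, since $D^*(P)\sim\sqrt{(1-\rho_{12})/(2P)}$ for every
admissible $\rho_0$.
\end{rem}

\section{Concluding Remarks}

Under the hypotheses of Theorem~\ref{thm:main}, a common part that is
reconstructed finely enough serves the private sources as well as one that the
receiver knows exactly. For Gaussian sources this requires joint source-channel
coding. Several cases are not settled here. They include general common
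distortions above our thresholds, the interval $(P_-,P_+)$ in
Theorem~\ref{thm:sym}, and symmetric sources with negative conditional
correlation. The numerical example of \cite{YLC} belongs to the last class.

\appendices

\section{Proof of Lemma \ref{lem:hyb}}\label{app:lem}

For $\T\subseteq\{0,\dots,K\}$ with complement $\bar\T$, put
$\gamma_\T=I(V_\T;Y,V_{\bar\T})-I(V_\T;S)$. If $0\notin\T$, then (ii) gives
$I(V_\T;W|Y,V_{\bar\T})=0$. Hence, by (iii),
\[
\gamma_\T=I(V_\T;Y,V_{\bar\T}|W)-I(V_\T;S|W)\ge0 .
\]
If $0\in\T$, the chain rule and (i) give
\[
\gamma_\T=\gamma_{\T\setminus\{0\}}+I(V_0;Y,V_{\bar\T})-I(V_0;S)\ge0 .
\]
Let $I_k=I(V_k;S)$. Let $\imath_\T$ be the log-density of the law of
$(V_0,\dots,V_K,Y)$ with respect to
$\prod_{k\in\T}p_{V_k}\times p_{V_{\bar\T},Y}$. Since the $V_k$ are independent
given $S$, we have $\E\,\imath_\T=I(\T)+\gamma_\T$, where
$I(\T)=\sum_{k\in\T}I_k$. This is finite and at least $I(\T)$.

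\emph{Codebooks and encoding.} We use the Poisson functional representation
\cite{LE,LA}. Fix $\eta>0$. For each $k\in\{0,\dots,K\}$ take an independent
Poisson process of triples $(v_k^n,l,\tau)$. Its intensity is the product of
$p_{V_k}^n$, the uniform law on $\lceil e^{3n\eta}\rceil$ labels, and Lebesgue
measure on $(0,\infty)$. Let $f_k$ be the density of $p_{V_k|S}^n(\cdot|S^n)$ with
respect to $p_{V_k}^n$. Select the point that minimizes $\tau/f_k(v_k^n)$. Encoder
$k$ can make selections $0$ and $k$, and it forms $X_k^n$ symbol by symbol.

By the mapping theorem for Poisson processes, the following facts hold given
$S^n$. The selected word $V_k^n$ has law $p_{V_k|S}^n$. Its $\tau$ equals
$f_k(V_k^n)$ times an independent unit exponential. Given the selected points,
the remaining points form independent Poisson processes whose intensities are at
most the original ones. In particular, $(S^n,V_0^n,\dots,V_K^n,Y^n)$ is i.i.d.\
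with the prescribed law, and the power constraints hold on average.

\emph{Decoding.} Suppose for now that the receiver knows the selected labels. It
looks for the unique tuple of points with these labels such that
$\tau\le e^{n(I_k+\eta)}$ for the $k$th point, and such that
$\sum_{i=1}^n\imath_{\T}\ge n(I(\T)-\eta)$ for every nonempty $\T$. It then
reconstructs symbol by symbol.

By the law of large numbers, the true tuple passes with probability tending to
one. Consider the tuples that are wrong exactly in the positions $\T$. If the
words in these positions are drawn independently from $p_{V_k}^n$, Markov's
inequality shows that the test for $\T$ is passed with probability at most
$e^{-n(I(\T)-\eta)}$. The expected number of such tuples that pass is thus at most
\[
e^{-n(I(\T)-\eta)}\prod_{k\in\T}e^{n(I_k+\eta)-3n\eta}\le e^{-n\eta}.
\]
So the error probability tends to zero.

\emph{Distortion and labels.} Beforehand, truncate the real reconstructions and
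mix the pmf reconstructions with the uniform pmf, at arbitrarily small cost in
distortion. By uniform integrability, decoding errors then contribute a vanishing
distortion. Send the labels in $O(\eta n)$ further channel uses, one user at a
time, with reliable codes of unit power. Reconstruct the $O(\eta n)$ further
source symbols by constants. This raises powers and distortions by $O(\eta)$.

Finally, the mean vector of powers and distortions lies in the convex hull of its
values for fixed codebooks. Time sharing among finitely many of them gives a
deterministic code with arbitrarily close performance. Let $\eta\to0$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Outer Bound}

Take a code with slack $\epsilon$, and put
$Q_k=\frac1n\E\|X_k^n-\E[X_k^n|S_0^n]\|^2$. The inputs are independent given
$S_0^n$, and $\E[X_k^n|S_0^n]$ has power at most $P_k+\epsilon-Q_k$. The Gaussian
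entropy bound and the triangle inequality give
\begin{align}
I(S_\T^n;Y^n|S_0^n,S_{[K]\setminus\T}^n)&\le\tfrac n2\log(1+Q(\T)),\label{eq:c1}\\
I(S^n;Y^n)&\le\tfrac n2\log\Bigl(1+Q([K])+
\Bigl(\sum_k\sqrt{P_k+\epsilon-Q_k}\Bigr)^2\Bigr).\label{eq:c2}
\end{align}
By conditional independence, the left side of \eqref{eq:c1} is at least
$\sum_{k\in\T}I(S_k^n;Y^n|S_0^n)$. Likewise, the left side of \eqref{eq:c2} is at
least $I(S_0^n;Y^n)+\sum_kI(S_k^n;Y^n|S_0^n)$.

The conditional rate-distortion converse \cite{Gray} gives
$I(S_k^n;Y^n|S_0^n)\ge n(R_k-o(1))$ as $\epsilon\to0$. Also
$I(S_0^n;Y^n)\ge n(R_0-o(1))$, because
$h(S_0^n|Y^n)\le\frac n2\log(2\pi e(D_0+\epsilon))$ in case (Q) and
$H(S_0^n|Y^n)\le n(D_0+\epsilon)$ in case (L). A limit point of $Q$ as
$\epsilon\to0$ is a power split. This proves part 1.

\subsection{Inner Bound}

\emph{Minimal splits.} We use the usual contra-polymatroid argument \cite{TH}.
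The right side of \eqref{eq:tot} equals
$1+P([K])+2\sum_{k<l}\sqrt{(P_k-Q_k)(P_l-Q_l)}$, which is nonincreasing in each
$Q_k$. So we may lower the $Q_k$ until every $k$ lies in a set for which
\eqref{eq:priv} is tight. The function $\T\mapsto e^{2R(\T)}-1$ is supermodular,
so a union of tight sets is tight. Hence $1+Q([K])=v$. Since
$Q_k\ge e^{2R_k}-1>0$, the last assertion of the theorem follows from parts 1
and 2.

Fix a minimal split as in part 2, and put
\[
t^2=\max_k\frac{\lambda_k}{Q_k},\qquad\Lambda=t^2v,\qquad Q_0=v(e^{2R_0}-1).
\]

\emph{Common layer.} We construct $V_0$ and a signal
$X_0=tvS_0+\psi(V_0)\sim\N(0,Q_0)$ with the following property. If $Y=X_0+Z'$,
where $Z'\sim\N(0,v)$ is independent of $(S_0,V_0)$, then $I(S_0;V_0,Y)=R_0$, and
$S_0$ can be estimated from $(V_0,Y)$ with distortion $D_0$. Note that, given
$V_0$, the output $Y$ observes $S_0$ with noise precision $t^2v^2/v=\Lambda$.

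In case (Q), define $m$ by $1/m=1/D_0-\Lambda$. Since $D_0\le\delta(\Lambda)$, we
have $0<m\le\sigma_0^2$. So we can write $S_0=V_0'+N_0$, with $N_0\sim\N(0,m)$
independent of $V_0'$. Moreover,
$e^{2R_0}\ge\sigma_0^2/D_0\ge m/D_0=1+\Lambda m$, and hence $Q_0\ge v\Lambda m$.
Take an independent $G_0\sim\N(0,Q_0-v\Lambda m)$, and set $V_0=(V_0',G_0)$ and
$X_0=tvN_0+G_0$. Given $(V_0,Y)$, the variable $S_0$ is Gaussian with variance
$(1/m+\Lambda)^{-1}=D_0$. This gives the property.

In case (L), take $X_0\sim\N(0,Q_0)$ independent of $S_0$, and put
$V_0'=X_0-tvS_0$. The pair $(V_0',Y)$ is equivalent to a Gaussian observation of
$S_0$ with noise precision
\[
\Lambda+\frac{t^2v^2}{Q_0}=\frac\Lambda{1-e^{-2R_0}}\le\frac\Lambda{1-e^{-H}},
\]
where we used $R_0\ge H/2$. Thus $H(S_0|V_0',Y)\ge D_0$. Let $V_0$ consist of
$V_0'$ and a copy of $S_0$ that is erased independently with probability
$D_0/H(S_0|V_0',Y)$. Then $H(S_0|V_0,Y)=D_0$, and the posterior pmf has distortion
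$D_0$.

In both cases,
$I(S_0,V_0;Y)=\frac12\log(1+Q_0/v)=R_0=I(S_0;V_0,Y)$. Subtracting
$I(S_0;Y|V_0)$ from the two ends gives (i) of Lemma~\ref{lem:hyb}, with equality.

\emph{Private layers.} Let $G_k\sim\N(0,Q_k)$, $k\in[K]$, be independent of each
other and of $(S_0,V_0)$. Put $L_k=G_k+tQ_kS_0$. This observes $S_0$ with noise
precision $t^2Q_k\ge\lambda_k$. By smoothness, we can draw $\hat S_k$ from $L_k$
alone so that $(S_0,\hat S_k)$ has the law induced by the optimal test channel.
Then draw $S_k$ from $(S_0,\hat S_k)$ through the corresponding backward channel.
Do this independently for each $k$, and set $V_k=(L_k,\hat S_k)$.

The pairs $(S_k,V_k)$ and the variable $V_0$ are independent given $S_0$. So $S$
has the correct law, and the joint law factors as Lemma~\ref{lem:hyb} requires.
Also $\E d_k(S_k,\hat S_k)\le D_k$. Since $L_k\to(S_0,\hat S_k)\to S_k$ is a Markov
chain, $I(V_k;S_k|S_0)=R_k$, and $I(V_k;S)=I(L_k;S_0)+R_k$ is finite.

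Encoder $k$ sends
\[
X_k=L_k-tQ_kS_0+\omega_kX_0=G_k+\omega_kX_0,
\]
where $\omega_k\propto\sqrt{P_k-Q_k}$ and $\sum_k\omega_k=1$. (The weights are
arbitrary if $Q_0=0$.) By \eqref{eq:tot}, $\E X_k^2\le P_k$. The output is
$Y=X_0+Z'$ with $Z'=\sum_kG_k+Z\sim\N(0,v)$, as the common layer requires.

\emph{Conditions (ii) and (iii).} Take $W=S_0$, and put
$Y'=Y-\psi(V_0)=\sum_kL_k+tS_0+Z$. Given $V_0$ and $S_0=s$, the density of
$(L_1,\dots,L_K,Y')$ at $(l,y)$ is a constant times
\[
\exp\Bigl(-\sum_k\frac{(l_k-tQ_ks)^2}{2Q_k}-\frac{(y-\sum_kl_k-ts)^2}2\Bigr)
=c(l,y)\exp\Bigl(tsy-\frac{t^2vs^2}2\Bigr),
\]
where $c(l,y)$ does not involve $s$. So the posterior of $S_0$ given
$(V_0,Y,L_{[K]})$ depends only on $(V_0,Y)$. Each $\hat S_k$ is drawn from $L_k$
alone, and (ii) follows. Finally, by \eqref{eq:priv},
\[
I(V_\T;S|S_0)=R(\T)\le\tfrac12\log(1+Q(\T))=I(V_\T;Y,V_0,V_{[K]\setminus\T}|S_0).
\]
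This is (iii), and Lemma~\ref{lem:hyb} completes the proof.

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

\subsection{Separation}

Suppose that separated codes with rates $r_k$ achieve $D$ at total power
$P_{\rm cut}$. Write $M=(W_1,\dots,W_K)$, and let $o(1)$ refer to $\epsilon\to0$.
By conditional independence,
\begin{align*}
nr_k&\ge H(W_k|S_0^n)=I(S_k^n;M|S_0^n)\ge n(R_k-o(1)),\\
nr([K])&\ge H(M|W_0)=I(S_0^n;M|W_0)+\sum_kH(W_k|S_0^n),\\
n(r_0+r([K]))&\ge I(S^n;W_0,M)\ge n(R_0+R([K])-o(1)).
\end{align*}
Together with \eqref{eq:sumpow}, these force $r_k\to R_k$ for $0\le k\le K$, and
$\frac1nI(S_0^n;M|W_0)\to0$. Therefore
\[
I(S_1^n;M|W_0)\le I(S_0^n;M|W_0)+I(S_1^n;M|S_0^n)\le n(R_1+o(1)).
\]
On the other hand, $h(S_0^n|W_0)\ge\frac n2\log(2\pi e)-nr_0$, and $U_1^n$ is
independent of $(S_0^n,W_0)$. The conditional entropy power inequality \cite{EK}
gives
\[
I(S_1^n;M|W_0)\ge\frac n2\log\frac{\sigma_1^2+a_1^2e^{-2r_0}}{D_1+\epsilon}.
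\]
In the limit, $\sigma_1^2+a_1^2D_0\le\sigma_1^2$, which is false.

\subsection{Necessity of the Threshold}

Let $\Sigma$ be the covariance of $S$, and let $E\preceq\Sigma$ be the averaged
error covariance of the conditional mean estimator. Then
$I(S^n;Y^n)\ge\frac n2\log(\det\Sigma/\det E)$. Combine this with \eqref{eq:c1},
\eqref{eq:c2} and the Cauchy--Schwarz inequality, and pass to a limit point as
$\epsilon\to0$. We obtain an $E\preceq\Sigma$ with $E_{kk}\le D_k$ and
\[
1+P([K])\ge\Bigl(1-\frac1K\Bigr)v+\frac1K\,\frac{\prod_{k\ge1}\sigma_k^2}{\det E}.
\]
If $P([K])=P_{\rm cut}$, then $\det E\ge\prod_{k\ge0}D_k$. Hadamard's inequality
forces $E=\diag(D)$, so $\diag(D)\preceq\Sigma$. This says that
\[
\Bigl(y_0+\sum_{k\ge1}a_ky_k\Bigr)^2+\sum_{k\ge1}(\sigma_k^2-D_k)y_k^2\ge D_0y_0^2
\quad\text{for all }y.
\]
The minimum of the left side over $y_1,\dots,y_K$ is $y_0^2/(1+\lambda)$. Hence
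$D_0\le1/(1+\lambda)$.

\subsection{Sufficiency of the Threshold}

We let the channel noise form part of the test channel of user 1. Put
\[
x_k=\frac{\sigma_k^2}{D_k},\quad J_k=\frac{x_k-1}{\sigma_k^2},\quad
\alpha_k=\frac{a_k}{D_kJ_k},\quad q_k=\frac{\lambda_k}\lambda,\quad
t=\sqrt{\frac\lambda v},\quad c_k=\frac{\alpha_k}{tx_k}.
\]
Then $\lambda_k=J_k\alpha_k^2/x_k$. Condition \eqref{eq:hires} reads
$q(\T)v\ge2\prod_{k\in\T}x_k$ for nonempty $\T\subsetneq[K]$. Set $\beta_1=1/c_1$,
and $\beta_k=0$ for $k\ge2$. Since $\beta_1^2=J_1x_1/(q_1v)\le J_1$, all the
numbers $j_k=J_k-\beta_k^2$ are nonnegative. With independent standard Gaussians
$N_k$, define
\[
\tilde U_k=U_k+\alpha_kS_0,\quad V_k=\sqrt{j_k}\,\tilde U_k+N_k,\quad
Y_a=\beta_1\tilde U_1+Z,\quad\theta_k=\sqrt{j_k}\,V_k+\beta_kY_a.
\]
The vector $\theta$ is a sufficient statistic of $(V_{[K]},Y_a)$ for the sources.
Each $\theta_k$ is $J_k\tilde U_k$ plus independent noise of variance $J_k$. It
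follows that $\hat S_k=D_k\theta_k$ has mean squared error
$D_k^2/\sigma_k^2+D_k^2J_k=D_k$.

Given $S_0$, the $\theta_k$ are independent, with laws
$\N(J_k\alpha_kS_0,J_kx_k)$. So $\sum_kc_k\theta_k$ is sufficient for $S_0$. Its
conditional mean is $tvS_0$, and $\var(c_k\theta_k|S_0)=q_kv$.

Let $G_k=c_k(\theta_k-\E[\theta_k|S_0])$ for $k\ge2$, and let
$G_1=c_1(\theta_1-\E[\theta_1|S_0])-Z$. Because $c_1\beta_1=1$, the variable $G_1$
does not involve $Z$, so every encoder can compute its $G_k$. Use the common
layer of Appendix~\ref{app:main}, case (Q), with $\sigma_0=1$ and
$\Lambda=t^2v=\lambda$. This is allowed since $D_0\le1/(1+\lambda)$. Send
$X_k=G_k+X_0/K$. The total power is $v-1+Q_0/K=P_{\rm cut}$, and
\[
Y=\sum_kc_k\theta_k+\psi(V_0)=Y_a+\sum_kc_k\sqrt{j_k}\,V_k+\psi(V_0).
\]
Thus $\theta$ is a function of $(V_0,V_{[K]},Y)$. Condition (i) holds as before,
and (ii) holds with $W=S_0$ by sufficiency.

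For (iii), condition throughout on $(S_0,V_0)$, so that the $V_k$ are
independent. Let $r=\var(Y|V_{[K]})=x_1/(1+j_1\sigma_1^2)$. Then
$1/r=1-(x_1-1)/(q_1v)\ge1/2$. Also $e^{2I(V_1;S)}=x_1/r$, and $e^{2I(V_k;S)}=x_k$
for $k\ge2$. Condition (iii) therefore reads
\[
\prod_{k\in\T}x_k\le q(\T)v\quad\text{if }1\in\T,\qquad
\prod_{k\in\T}x_k\le1+\frac{q(\T)v}r\quad\text{if }1\notin\T.
\]
It is an equality for $\T=[K]$, and it follows from \eqref{eq:hires} otherwise.

\section{Proof of Theorem \ref{thm:sym}}\label{app:sym}

Write $S_k=\rho_0S_0+U_k$, $U_A=(U_1+U_2)/\sqrt2$ and $W=(S_0,U_A)^{\mathsf T}$.
The covariance of $W$ is $\Sigma_W=\diag(1,\sigma^2/p)$. Put
\[
A=\frac{S_1+S_2}{\sqrt2}=w^{\mathsf T}W,\qquad w=(\sqrt2\rho_0,1)^{\mathsf T},
\qquad B=\frac{S_1-S_2}{\sqrt2}.
\]
The variable $B$ has variance $b$ and is independent of $W$. The two distortions
add up to $D_A+D_B$, the sum of the errors in $A$ and $B$. With
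$\Gamma=\diag(1/2,\sigma^2)$, we have
\begin{equation}
F(u)=w^{\mathsf T}(\Sigma_W^{-1}+u\Gamma^{-1})^{-1}w.\label{eq:F}
\end{equation}

\subsection{Outer Bound}

We use $W$ as a remote source, following the method of \cite{Ozarow,WTV,YLC}.
Write $|X|^2=\frac1n\E\|X\|^2$ and $X=X_1^n+X_2^n$. Define
\[
v_0=1+|X|^2,\quad v_1=1+|X-\E[X|S_0^n]|^2,\quad v_2=1+|X-\E[X|W^n]|^2.
\]
We first show that
\begin{equation}
\tfrac12v_0+\bigl(p-\tfrac12\bigr)v_1+(1-p)v_2\le1+|X_1^n|^2+|X_2^n|^2.
\label{eq:power}
\end{equation}
For fixed $S_0^n$, expand $X_k^n$ in Hermite polynomials of $U_k^n/\sigma$. Let
$f_{k,d}$ be its component of degree $d$, and let
$X^{(d)}=f_{1,d}(U_1^n/\sigma)+f_{2,d}(U_2^n/\sigma)$. Mehler's formula
\cite{Janson} states that $\E[f(\xi)|\xi']=c^df(\xi')$ when $f$ has pure Hermite
degree $d$ and $\xi,\xi'$ are standard Gaussian vectors with cross-covariance
$cI$. Hence different degrees are orthogonal, and the left side of
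\eqref{eq:power} equals
\[
1+\tfrac12|X^{(0)}|^2+\sum_{d\ge1}\Bigl(|X^{(d)}|^2-(1-p)\,|\E[X^{(d)}|W^n]|^2\Bigr).
\]
Put $f_\pm=(f_{1,d}\pm f_{2,d})/2$, as functions of one standard Gaussian vector.
Degree $d$ contributes $2|f_+|^2+2|f_-|^2$ to the right side of \eqref{eq:power}.
Its contribution to the left side is $2|f_+|^2$ if $d=0$. The correlation of $U_k$
with $U_A$ is $\sqrt{(1+\rho)/2}$, so for $d\ge1$ the contribution is
\[
2\Bigl(1+\rho^d-\rho\Bigl(\frac{1+\rho}2\Bigr)^{d-1}\Bigr)|f_+|^2
+2(1-\rho^d)|f_-|^2.
\]
Since $0\le\rho\le(1+\rho)/2$, this proves \eqref{eq:power}.

Now define $x,y,z\ge1$ by
\[
I(B^n;Y^n|W^n)=\tfrac n2\log x,\quad I(U_A^n;Y^n|S_0^n)=\tfrac n2\log y,\quad
I(W^n;Y^n)=\tfrac n2\log z.
\]
Gaussian entropy bounds give $v_2\ge x$, $v_1\ge xy$, $v_0\ge xz$ and
$D_B\ge b/x$. Let $E$ be the averaged error covariance of $\E[W^n|Y^n]$, and put
$J=E^{-1}-\Sigma_W^{-1}\succeq0$. The same bounds give
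\[
y\ge1+\frac{\sigma^2}pJ_{22},\qquad
z\ge\det(I+\Sigma_WJ)\ge1+J_{11}+\frac{\sigma^2}pJ_{22}.
\]
With $u=\operatorname{tr}(\Gamma J)$, inequality \eqref{eq:power} yields
$x(1+u)\le1+2P$. We omit $\epsilon$ here because \eqref{eq:sym} is continuous in
$P$. Hence $u\le2P$ and $D_B\ge b(1+u)/(1+2P)$. Finally, $J\preceq u\Gamma^{-1}$,
so $D_A\ge w^{\mathsf T}Ew\ge F(u)$ by \eqref{eq:F}. This proves \eqref{eq:sym}.

\subsection{Inner Bound}

\emph{Parameters.} If $P\le P_-$, take $u=2P$. If $P\ge P_+$, define $u$ by
$g(u)=b/(1+2P)$, so that $u\ge u_+$. Put
\[
x=\frac{1+2P}{1+u},\qquad
\ell=\sqrt{\frac u{g(u)}}\Bigl(\frac{\sqrt2\rho_0}{u+1/2},\ \frac1{u+p}\Bigr)^{\mathsf T},
\qquad J_A=\ell_2^2,\qquad J_B=\frac{x-1}b.
\]
In the first case $x=1$. In the second case
\begin{equation}
1\le bJ_A\le x.\label{eq:feas}
\end{equation}
The left inequality is equivalent to $u\ge u_+$. The right one holds because
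$bJ_A/x=u(1+u)/(u+p)^2$ and $p\ge1/2$. So $u\le2P$ in both cases, and by convexity
$u$ is the minimizer in \eqref{eq:sym}.

We have $\ell^{\mathsf T}\Gamma\ell=u$, and
$\zeta=(\Sigma_W^{-1}+u\Gamma^{-1})^{-1}w$ is a multiple of $\Gamma\ell$. Thus
$\ell\ell^{\mathsf T}\zeta=u\Gamma^{-1}\zeta$, which gives
\begin{equation}
w^{\mathsf T}(\Sigma_W^{-1}+\ell\ell^{\mathsf T})^{-1}w=F(u).\label{eq:DA}
\end{equation}

\emph{Signals.} Set
\[
\kappa=\sqrt{\frac{2J_A}x},\quad\mu=\sqrt{2J_B\Bigl(1-\frac{bJ_A}x\Bigr)},\quad
\beta_1=\frac{\kappa+\mu}2,\quad\beta_2=\frac{\kappa-\mu}2,\quad
j_k=J_A-\kappa\beta_k.
\]
If $x=1$, then $\mu=j_1=j_2=0$. Otherwise \eqref{eq:feas} shows that $\mu$ is
real and that $\mu\le(x-1)\kappa$. Hence
$j_2\ge j_1=\kappa((x-1)\kappa-\mu)/2\ge0$. Direct calculation gives
\[
\beta_1\beta_2=\frac{J_A-J_B}2,\qquad j_k+\beta_k^2=\frac{J_A+J_B}2,\qquad
j_1+j_2=(x-1)\kappa^2.
\]
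Let $\alpha=\ell_1/(\sqrt2\ell_2)$ and $\tilde U_k=U_k+\alpha S_0$. Let $V_0$ be
constant. With independent standard Gaussians $N_k$, define
\[
V_k=\sqrt{j_k}\,\tilde U_k+N_k,\qquad
X_k=\beta_k\tilde U_k+\frac{\sqrt{j_k}}\kappa V_k
=\frac{J_A\tilde U_k+\sqrt{j_k}\,N_k}\kappa.
\]
For $x=1$ this is uncoded transmission. The total power is
$xJ_A(\sigma^2+\alpha^2)+x-1=xu+x-1=2P$.

The pair $(V_1,V_2)$ and $Y$ determine
$Y_a=\beta_1\tilde U_1+\beta_2\tilde U_2+Z$. Put
$\theta_k=\sqrt{j_k}\,V_k+\beta_kY_a$, so that $\theta_1+\theta_2=\kappa Y$. Put
$\tilde U_A=(\tilde U_1+\tilde U_2)/\sqrt2=\ell^{\mathsf T}W/\ell_2$. As a function
of the sources, the likelihood of $(V_1,V_2,Y)$ is proportional to
\[
\exp\Bigl(\frac{\kappa Y}{\sqrt2}\tilde U_A-\frac{J_A}2\tilde U_A^2\Bigr)
\exp\Bigl(\frac{\theta_1-\theta_2}{\sqrt2}B-\frac{J_B}2B^2\Bigr).
\]
So the posterior of $W$ depends on $Y$ alone, which is (ii). The errors in $A$
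and $B$ are independent. Their variances are $F(u)$, by \eqref{eq:DA}, and $b/x$.
Both distortions therefore equal the right side of \eqref{eq:sym}.

\emph{Condition (iii).} Condition throughout on $W$. Then $Y$ has variance $x$
and is independent of $B$. Put $\bar j=(j_1+j_2)/2$, and note that
$\bar j+\mu^2/2=J_B$. It follows that
\[
\var(Y|V_1,V_2)=1+\frac{\mu^2}2\cdot\frac b{1+b\bar j}=\frac x{1+b\bar j}.
\]
Hence $I(V_1,V_2;Y)=\frac12\log(1+b\bar j)=I(V_1,V_2;B)$, which is (iii) for
$\T=\{1,2\}$, with equality. By this equality and the chain rule, (iii) for
$\T=\{k\}$ is equivalent to $I(V_l;Y)\le I(V_l;B)$, where $l\ne k$. Now
\[
\frac{\cov(V_l,Y)^2}{\var Y}=\frac{j_l}{2J_A},\qquad
\frac{\cov(V_l,B)^2}{\var B}=\frac{bj_l}2.
\]
So the condition holds, because either $j_l=0$ or $bJ_A\ge1$.
Lemma~\ref{lem:hyb} applies. Equal time sharing with the scheme in which the two
users exchange roles gives each user power $P$.

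\subsection{Length of the Interval}

Since $(u+p)^2g(u)\ge1$, we have $u_+\ge1/b\ge1$. Therefore
$2P_+=u_++2p-1+p^2/u_+\le u_++2$. For $c\in\{p,1/2\}$ and $u\ge1$, we have
$(u+c)/(u+c-1)\ge(u+p)/u$. Applying this to the two terms of $g$ gives
\[
u_+\,g(u_+-1)\ge\frac{(u_++p)^2}{u_+}\,g(u_+)=b.
\]
Hence $2P_-=u_-\ge u_+-1$, and $P_+-P_-\le3/2$.

\end{document}
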